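\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\res}{Res}

\begin{document}

\title{Separation theorems of Chebyshev-Markov-Stieltjes type
for rational Krylov subspaces with distinct poles}
\author{Claude}
\date{Autonomous unpublished manuscript}
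\maketitle

\section*{Abstract}

The Separation Theorem of Chebyshev-Markov-Stieltjes (CMS Theorem) encloses the distribution function of a measure between sums of Gaussian quadrature weights. Jawecki proved such a theorem, up to an additive offset, for rational Krylov subspaces with a single real pole. We allow any number of distinct real or complex poles. Our setting is an $m$-point formula which is exact on $\Pi_{2m-2}/|q|^2$ for a compactly supported measure, with no pole on the support or at a node.

If the support and the nodes lie in $[a,b]$, we obtain two-sided bounds for arbitrary poles. They differ from the classical bounds by an explicit term, which vanishes when the poles avoid the open disc with diameter $[a,b]$. No point can be added to this region of poles if separation is to hold for all $m$. An analogous result holds for interior gaps. Without information on the support, we prove separation when the poles lie, up to conjugation, in a disc $|z-z_0|\leq\frac13\imag z_0$. The offset is then a Poisson mean, and for this offset the disc is the largest region that works for all $m$. Finally, we give necessary and sufficient conditions on a fixed denominator $q$ for separation to hold for all measures.

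\medskip\noindent\textit{Keywords: Chebyshev-Markov-Stieltjes inequalities, rational Gaussian quadrature, rational Krylov subspaces, Bernstein coefficients, coincidence theorem}

\noindent\textit{2020 MSC: 30C15 41A20 42C05 65D32 65F15}

\section{Introduction and historical context}

Let $A\in\CC^{n\times n}$ be Hermitian with respect to a given inner product and let $\mathbf u\in\CC^n$. The spectral distribution of $\mathbf u$ is the measure $\mu$ with $\int f\,\dd\mu=(\mathbf u,f(A)\mathbf u)$. Projection onto a rational Krylov subspace of dimension $m$ replaces $\mu$ by a measure $\nu$ with $m$ atoms. We ask for which poles the weights of $\nu$ bound the distribution function of $\mu$.

\subsection{Historical context and previous works}

For polynomial Krylov subspaces, $\nu$ is a Gaussian quadrature formula and the bounds are given by the classical CMS Theorem, see~\cite[Section~3.41]{Sze} and~\cite[Section~4]{vA}. Poss\'e extended these inequalities to integrands with nonnegative derivatives, see~\cite[Section~I.5]{Fr} and~\cite{LR}. The theory of Markov and Krein extends them to Chebyshev systems on an interval~\cite{KS,KN}, and it can be applied to real poles outside that interval.

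A rational Krylov subspace yields a rational Gaussian formula in the sense of~\cite{Ga}. Li~\cite{Li} proved a separation theorem for Laurent polynomials on the positive axis. Shift-and-Invert subspaces with a pole to the left of the spectrum are treated in~\cite{ZTK}.

The closest work to ours is that of Jawecki~\cite{Ja}. Its main result~\cite[Theorem~4.11 and Proposition~4.13]{Ja} concerns a single real pole $s$ of multiplicity $m-1$, which may lie between eigenvalues. It states that the CMS inequalities hold up to an offset, namely the difference of the distribution functions of $\mu$ and $\nu$ at $s$. For a single non-real pole,~\cite[Proposition~4.19]{Ja} gives an upper bound on the mass between cyclically adjacent nodes, using majorants of Golinskii~\cite{Go}. Both proofs rest on a M\"obius transformation which turns the rational functions into algebraic or trigonometric polynomials. For general poles there is no such transformation.

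\subsection{Applications}

Bounds on the spectral distribution are used to build polynomial preconditioners~\cite{FF} and to locate the eigenvectors which matter for a given load vector~\cite{ZTK}. In practice, rational Krylov methods often change the pole from step to step. The results below provide bounds for such methods from the eigendecomposition of the projected matrix, see Corollary~\ref{cor.interval} and~\eqref{eq.arcs}.

\subsection{Main contributions and overview of present work}

All results refer to the setting of Section~\ref{sec.setting}. In particular, $\mu$ has compact support, and no pole lies on the support or at a node.

\begin{itemize}
\item Theorem~\ref{thm.real} gives two-sided bounds for arbitrary poles when the support and the nodes lie in an arc of the extended real line. The bounds contain a correction, given by a Blaschke product of the poles in the disc over this arc. If that disc contains no pole, we obtain exact separation. This includes the main theorem of~\cite{Ja}, with its strict inequalities. The case without correction can also be derived from Poss\'e's inequality by a M\"obius transformation, and should be regarded as an application of his idea.

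\item Theorem~\ref{thm.complex} needs no information on the support. It gives separation for all poles within pseudo-hyperbolic distance $3-2\sqrt2$ of a non-real point $s$, which may be arbitrarily close to the support. The radius does not depend on $m$, and the offset is a Poisson mean at $s$. Already for a single non-real pole this strengthens~\cite[Proposition~4.19]{Ja} to two-sided bounds between any two nodes.

\item Theorem~\ref{thm.criteria} characterizes the denominators for which separation holds for all measures. It covers offset zero on a given interval, the Poisson offset, and an unspecified offset.

\item Theorem~\ref{thm.optimal} shows that neither region of poles can be enlarged uniformly in $m$. For the first region this holds even with an unspecified offset, and for the second it holds for the Poisson offset. By Corollary~\ref{cor.free}, if one pole is real and the support is unrestricted, then separation for all measures forces all poles to coincide, which is the case treated in~\cite{Ja}.
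\end{itemize}

We do not determine the largest regions of non-real poles when the offset is unspecified and the support is unrestricted, see Remark~\ref{rmk.open}.

\paragraph{Overview of present work.}
Section~\ref{sec.setting} fixes the setting and introduces rational majorants and minorants. Section~\ref{sec.main} contains the separation theorems and their converses. Section~\ref{sec.examples} gives three examples in exact arithmetic. The auxiliary propositions are proved in Appendix~\ref{app}.

\section{Rational Krylov subspaces and quadrature formulae}\label{sec.setting}

Let $m\geq2$ and $N=2m-2$. We write $\Pi_d$ for the polynomials of degree at most $d$, and $\Rh=\R\cup\{\infty\}$. For poles $s_1,\ldots,s_{m-1}\in\CC\cup\{\infty\}$, repetitions allowed, we put
\[
q(z)=\prod_{s_j\neq\infty}(z-s_j),\qquad
Q(z)=\prod_{s_j\neq\infty}(z-s_j)(z-\overline{s_j}).
\]
Thus $Q=|q|^2$ on $\R$. Conjugating a pole does not change $Q$, so we always assume $\imag s_j\geq0$ for finite poles.

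\paragraph{Quadrature pairs.}
Let $\mu$ be a finite positive measure on $\R$ with compact support, and let
\[
\nu=\sum_{j=1}^m|c_j|^2\delta_{\theta_j},\qquad \theta_1<\ldots<\theta_m,\quad c_j\neq0 .
\]
We call $(\mu,\nu)$ a \emph{quadrature pair} if $\Sigma:=\supp\mu\cup\{\theta_1,\ldots,\theta_m\}$ contains no pole and
\begin{equation}\label{eq.exact}
\int r\,\dd\mu=\int r\,\dd\nu,\qquad r\in\Pi_N/Q .
\end{equation}
If $\mu$ is concentrated on the nodes, then $\mu=\nu$ by Lagrange interpolation.

Let $\mu$ be the spectral distribution of $\mathbf u$, with more than $m$ atoms, and let $A_m$ be the Rayleigh quotient of $A$ on the subspace $\{r(A)\mathbf u:r\in\Pi_{m-1}/q\}$. Let $\theta_j$ be the eigenvalues of $A_m$ and $c_j$ the coefficients of $\mathbf u$ in its orthonormal eigenbasis. If no pole lies in $\Sigma$, then~\eqref{eq.exact} holds even on $\Pi_{N+1}/Q$, see~\cite[Remark~4.3]{Ja}. We then speak of a \emph{Rayleigh pair}.

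Conversely, suppose that a quadrature pair is exact on $\Pi_{N+1}/Q$ and that $\mu$ consists of $m+1$ atoms. Then it is the Rayleigh pair of a diagonal matrix of order $m+1$. Indeed, $\nu/Q$ is the unique $m$-point Gaussian formula of $\mu/Q$, whose nodes are the eigenvalues of $A_m$~\cite[Section~2]{Ja}. The representations with a preassigned node in~\cite[Corollary~4.4]{Ja} also give quadrature pairs.

\paragraph{Separation with an offset.}
Put $F(\lambda)=(\mu-\nu)((-\infty,\lambda])$. Since $1\in\Pi_N/Q$, this function vanishes outside the convex hull of $\Sigma$, and we set $F(\infty)=0$. We say that the pair \emph{separates with offset} $\gamma\in\R$ if
\begin{equation}\label{eq.sep}
F(\theta_k)\leq\gamma\leq F(\theta_k-),\qquad k=1,\ldots,m .
\end{equation}
The classical CMS Theorem is~\eqref{eq.sep} with $\gamma=0$ for $Q=1$. The main theorem of~\cite{Ja} is~\eqref{eq.sep} with $\gamma=F(s)$ for $Q=(\lambda-s)^N$, $s\in\R$.

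Subtracting two inequalities in~\eqref{eq.sep} removes the offset and gives the computable bounds
\begin{equation}\label{eq.arcs}
\sum_{j=l+1}^{k-1}|c_j|^2\leq\mu((\theta_l,\theta_k)),\qquad
\mu([\theta_l,\theta_k])\leq\sum_{j=l}^{k}|c_j|^2,\qquad 1\leq l<k\leq m .
\end{equation}
Conversely,~\eqref{eq.arcs} says that $F(\theta_k)\leq F(\theta_l-)$ for all $k\neq l$. The same inequality for $k=l$ reads $\mu(\{\theta_k\})\leq|c_k|^2$, and it follows from~\eqref{eq.exact} with $r=\prod_{j\neq k}(\lambda-\theta_j)^2/Q$. Hence~\eqref{eq.arcs} holds if and only if the pair separates with some offset.

\paragraph{M\"obius transformations.}
By a \emph{real M\"obius map} we mean one with real coefficients and positive determinant. Let $\psi$ be such a map, with $s=\psi^{-1}(\infty)\notin\Sigma$. The space $\Pi_N/Q$ consists of the rational functions whose poles on the Riemann sphere are among the $N$ points $s_j,\overline{s_j}$, counted with multiplicity. Hence the images of $\mu$ and $\nu$ under $\psi$ form a quadrature pair for the poles $\psi(s_j)$. Since $\psi$ preserves the cyclic order of $\Rh$ and $(\mu-\nu)(\R)=0$, the function $\widetilde F$ of the new pair satisfies
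\begin{equation}\label{eq.moebius}
\widetilde F(\psi(\lambda))=F(\lambda)-F(s),\qquad
\widetilde F(\psi(\lambda)-)=F(\lambda-)-F(s),\qquad\lambda\in\Sigma .
\end{equation}

\paragraph{Rational majorants and minorants.}
For real points $x_0,\ldots,x_d$, repetitions allowed, the divided difference is
\[
f[x_0,\ldots,x_d]=\sum_{x\in\{x_0,\ldots,x_d\}}\res_{z=x}\frac{f(z)}{\prod_{i}(z-x_i)} .
\]
It only requires an analytic germ of $f$ at each of the points. If $W=\prod_i(z-x_i)$ and $h\in\Pi_d$ is the Hermite interpolant of $f$ at these points, then
\begin{equation}\label{eq.newton}
f(\lambda)-h(\lambda)=W(\lambda)\,f[x_0,\ldots,x_d,\lambda],
\end{equation}
see~\cite{dB}. For a real polynomial $P\in\Pi_N$ we define
\[
F_P(\lambda)=\int_{(-\infty,\lambda]}\frac{P}{Q}\,\dd(\mu-\nu),\qquad\text{so that }F_Q=F .
\]
The next proposition follows the classical construction of Markov and Stieltjes, with a sign condition in place of Rolle's theorem. We put $\theta_0=-\infty$ and $\theta_{m+1}=+\infty$.

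\begin{proposition}\label{prop.major}
Let $(\mu,\nu)$ be a quadrature pair, let $P\in\Pi_N$ be real, and let $H\colon\R\to\R$ be real analytic. Put $f_\xi=P\one_{(-\infty,\xi)}-QH$, and assume that
\begin{equation}\label{eq.sign}
f_\xi[x_0,\ldots,x_{N+1}]\prod_{i=0}^{N+1}(\xi-x_i)\geq0
\end{equation}
for all $x_0,\ldots,x_{N+1}\in\Sigma$ and all real $\xi$ distinct from these points. Then for $k=1,\ldots,m$ there are $r_{\pm,k}\in\Pi_N/Q$ with
\[
r_{+,k}\geq\frac PQ\one_{(-\infty,\theta_k]}-H,\qquad
r_{-,k}\leq\frac PQ\one_{(-\infty,\theta_k)}-H\qquad\text{on }\Sigma,
\]
with equality at the nodes, and
\begin{equation}\label{eq.major}
F_P(\theta_k)\leq\int H\,\dd(\mu-\nu)\leq F_P(\theta_k-).
\end{equation}
Let $\mu\neq\nu$. The left inequality in~\eqref{eq.major} is strict if~\eqref{eq.sign} is strict whenever $\theta_k<\xi<\theta_{k+1}$ and the $x_i$ comprise all nodes and one further point. The same holds for the right inequality with $\theta_{k-1}<\xi<\theta_k$.
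\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\paragraph{Bernstein coefficients.}
To verify~\eqref{eq.sign} we merge interpolation points. For real $t_0,\ldots,t_j$, the \emph{spline measure} $M$ of these points is the distribution of $\sum_i\tau_it_i$, where $(\tau_0,\ldots,\tau_j)$ is uniformly distributed on the standard simplex. It is a probability measure on the convex hull $T$ of the $t_i$, and it has no atoms unless all $t_i$ coincide. The Hermite-Genocchi formula~\cite{dB}, applied to $t\mapsto1/(z-t)$, gives
\begin{equation}\label{eq.HG}
\prod_{i=0}^j\frac1{z-t_i}=\int\frac{\dd M(t)}{(z-t)^{j+1}},\qquad
\prod_{i=0}^j\frac1{1-t_iw}=\int\frac{\dd M(t)}{(1-tw)^{j+1}},
\end{equation}
provided that $z\notin T$ and that $1-tw\neq0$ for $t\in T$, respectively.

For $P\in\Pi_N$ and $u,v\in\R$ we define $b_j(P;u,v)$ by
\begin{equation}\label{eq.bern}
(1+z)^NP\Big(\frac{u+vz}{1+z}\Big)=\sum_{j=0}^Nb_j(P;u,v)\,z^j .
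\end{equation}
For $u<v$ these are the Bernstein coefficients of $P$ on $[u,v]$, up to binomial factors. Note that $b_j(P;u,v)=b_{N-j}(P;v,u)$.

\begin{proposition}\label{prop.bern}
Let $P\in\Pi_N$ and $0\leq j\leq N$. Let $I$ be the convex hull of $x_0,\ldots,x_j\in\R$, and let $x_{j+1},\ldots,x_{N+1}\in\R\setminus I$. Let $f=P$ near $x_0,\ldots,x_j$ and $f=0$ near the other points.
\begin{enumerate}[label=(\roman*)]
\item If $x_0=\ldots=x_j=u$ and $x_{j+1}=\ldots=x_{N+1}=v$, then
\begin{equation}\label{eq.confluent}
f[x_0,\ldots,x_{N+1}]=(-1)^{j+1}\frac{b_j(P;u,v)}{(v-u)^{N+1}} .
\end{equation}
\item In general, fix $x\in I$. Let $M$ be the spline measure of $x_0,\ldots,x_j$, and $M'$ that of the numbers $t_i=1/(x_i-x)$, $i>j$. Then, with $v=x+1/t$,
\begin{equation}\label{eq.average}
f[x_0,\ldots,x_{N+1}]\prod_{i>j}(x-x_i)
=\iint\frac{b_j(P;u,v)\,\dd M(u)\,\dd M'(t)}{(v-u)^j\,(1-t(u-x))^{N+1-j}} .
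\end{equation}
Here $M'(\{0\})=0$ and $1-t(u-x)>0$. If $x_{j+1},\ldots,x_{N+1}$ all lie to the right of $I$, then $v$ lies in their convex hull.
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\section{The CMS Theorem for rational Krylov subspaces with distinct poles}\label{sec.main}

In~\cite{Ja} the offset is the value of $F$ at the pole. We instead evaluate $F$, or its harmonic extension, at a \emph{reference point} $s$ which need not be a pole.

\subsection{The case of arbitrary poles and a real reference point}

Let $E\subset\Rh$ be a closed arc with two distinct endpoints, and let $s\in\Rh\setminus E$. Let $\psi$ be the real M\"obius map with $\psi(E)=[-1,1]$ and $\psi(s)=\infty$, and put
\[
D_E=\{z:|\psi(z)|<1\}.
\]
For $E=[a,b]$ this is the open disc with diameter $[a,b]$. For $E=[a,\infty]$ it is the half-plane $\real z>a$. If $E$ is the complement of a gap $(a,b)$, it is the exterior of the closed disc with diameter $[a,b]$. We collect the poles in $D_E$ in the Blaschke product
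\[
\mathcal B(\lambda)=\prod_{s_j\in D_E}\frac{\psi(\lambda)-\psi(s_j)}{1-\overline{\psi(s_j)}\,\psi(\lambda)} .
\]

\begin{theorem}[A separation theorem for arbitrary poles]\label{thm.real}
Let $E$ and $s$ be as above, and let $(\mu,\nu)$ be a quadrature pair with $\Sigma\subset E$. Put $\kappa_k=\frac12\big(|\mathcal B(\theta_k)|^{-2}-1\big)\geq0$. Then
\begin{equation}\label{eq.real}
F(\theta_k)-\kappa_k|c_k|^2\leq F(s)\leq F(\theta_k-)+\kappa_k|c_k|^2,\qquad k=1,\ldots,m .
\end{equation}
In particular, if no pole lies in $D_E$, then the pair separates with offset $F(s)$. If in this case $\mu\neq\nu$, then the inequalities~\eqref{eq.sep} are strict, except possibly the left one at the node preceding $s$ and the right one at the node following $s$ in the cyclic order of $\Rh$.
\end{theorem}

\begin{proof}
By~\eqref{eq.moebius} we may assume that $E=[-1,1]$, $s=\infty$ and $\psi(z)=z$, so that $F(s)=0$.

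\emph{Weights with nonnegative coefficients.}
Let $P\in\Pi_N$ satisfy $b_i(P;-1,1)\geq0$ for all $i$. By~\eqref{eq.bern} we have $2^NP(\lambda)=\sum_ib_i(P;-1,1)(1+\lambda)^i(1-\lambda)^{N-i}$, and therefore
\begin{multline}\label{eq.subdiv}
2^N\sum_jb_j(P;u,v)z^j\\
=\sum_ib_i(P;-1,1)\big((1+u)+(1+v)z\big)^i\big((1-u)+(1-v)z\big)^{N-i}.
\end{multline}
Thus $b_j(P;u,v)\geq0$ for all $j$ and $-1\leq u<v\leq1$.

We check~\eqref{eq.sign} with $H=0$ for points $x_0\leq\ldots\leq x_{N+1}$ in $\Sigma$. If all points lie on one side of $\xi$, the divided difference vanishes because $P\in\Pi_N$. Otherwise $x_j<\xi<x_{j+1}$ for some $j$. Then $\prod_i(\xi-x_i)$ has the sign of $\prod_{i>j}(x_j-x_i)$, and~\eqref{eq.sign} follows from~\eqref{eq.average} with $x=x_j$. Proposition~\ref{prop.major} now gives a form of Poss\'e's inequality,
\begin{equation}\label{eq.posse}
F_P(\theta_k)\leq0\leq F_P(\theta_k-),\qquad k=1,\ldots,m .
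\end{equation}

\emph{Splitting the denominator.}
Put $\lambda=(z-1)/(z+1)$ with $z$ real. For $p\in\CC$ we have
\begin{equation}\label{eq.factor}
\begin{aligned}
(1+z)^2|\lambda-p|^2&=|1+p|^2+2(|p|^2-1)z+|1-p|^2z^2,\\
(1+z)^2|1-\overline p\lambda|^2&=|1+p|^2+2(1-|p|^2)z+|1-p|^2z^2 .
\end{aligned}
\end{equation}
The polynomial $\sum_jb_j(Q;-1,1)z^j$ is the product of the first expression over the finite poles and of one factor $(1+z)^2$ for each infinite pole.

Let $Q^\sharp\in\Pi_N$ arise from $Q$ by replacing $|\lambda-s_j|^2$ with $|1-\overline{s_j}\lambda|^2$ whenever $|s_j|<1$. Then $Q^\sharp=Q/|\mathcal B|^2$ on $\Sigma$. By~\eqref{eq.factor}, this replaces the coefficients of each quadratic factor by their moduli. Hence $b_j(Q^\sharp;-1,1)\geq|b_j(Q;-1,1)|$, and~\eqref{eq.posse} applies to both polynomials $P_\pm=\frac12(Q^\sharp\pm Q)$.

Since $P_-(\theta_k)/Q(\theta_k)=\kappa_k$, we have
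\[
F_{P_-}(\theta_k-)-F_{P_-}(\theta_k)=\kappa_k\big(|c_k|^2-\mu(\{\theta_k\})\big)\leq\kappa_k|c_k|^2 .
\]
Together with~\eqref{eq.posse} this gives $F_{P_-}(\theta_k)\geq-\kappa_k|c_k|^2$ and $F_{P_-}(\theta_k-)\leq\kappa_k|c_k|^2$. Now~\eqref{eq.real} follows from $F=F_{P_+}-F_{P_-}$ and~\eqref{eq.posse} for $P_+$.

\emph{Strict inequalities.}
Let no pole lie in $D_E$, so that the first step applies to $P=Q$. Let $\theta_1<\xi<\theta_m$, and let the $x_i\in\Sigma$ comprise all nodes and one further point. There are at least three distinct points, so one of $M$ and $M'$ in~\eqref{eq.average} has no atoms. Hence $(u,v)\neq(-1,1)$ almost everywhere.

If $-1<u<v<1$, every nonzero term on the right of~\eqref{eq.subdiv} has $N+1$ positive coefficients. If $u=-1$ and $v<1$, then $-1\in\Sigma$, so $b_0(Q;-1,1)=Q(-1)>0$, and the term $i=0$ has $N+1$ positive coefficients. If $u>-1$ and $v=1$, the same holds for the term $i=N$. Thus~\eqref{eq.sign} is strict. Proposition~\ref{prop.major} gives $F(\theta_k)<0<F(\theta_{k+1}-)$ for $k=1,\ldots,m-1$, as claimed.
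\end{proof}

For a Rayleigh pair the nodes lie in the convex hull of the spectrum of $A$. This gives the following bounds.

\begin{corollary}\label{cor.interval}
Let $(\mu,\nu)$ be a Rayleigh pair, let the spectrum of $A$ lie in $[a,b]$, and let $\kappa_k$ refer to $E=[a,b]$. Then for $k=1,\ldots,m$,
\[
\sum_{j<k}|c_j|^2-\kappa_k|c_k|^2\leq\mu((-\infty,\theta_k))
\leq\mu((-\infty,\theta_k])\leq\sum_{j\leq k}|c_j|^2+\kappa_k|c_k|^2 .
\]
If $|s_j-\frac{a+b}2|\geq\frac{b-a}2$ for all $j$, these are the classical CMS inequalities. For $a\geq0$ this includes all choices of poles in the closed left half-plane or at infinity.
\end{corollary}

\begin{remark}
Let $(a,b)$ be an interval which does not meet $\Sigma$. By Theorem~\ref{thm.real}, the pair separates with offset $F(s)$, $s\in(a,b)$, whenever the poles lie in the closed disc with diameter $[a,b]$. The main theorem of~\cite{Ja} is the case in which all poles equal $s$ and $(a,b)$ is a small interval around $s$. Corollary~\ref{cor.interval} covers the extended Krylov subspaces of~\cite[Subsection~4.5]{Ja}, with any split of the poles between the shift and infinity.
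\end{remark}

\subsection{The case of a non-real reference point}

Theorem~\ref{thm.real} gives exact separation only for poles in the disc over a gap of $\Sigma$. We now remove all conditions on $\Sigma$. For $\imag s>0$ we define the Poisson mean
\[
\gamma(s)=\frac1\pi\int_\R F(t)\,\frac{\imag s}{|t-s|^2}\,\dd t .
\]
For $\imag p\geq0$ let $\varrho(p,s)=|p-s|/|p-\overline s|$ be the pseudo-hyperbolic distance, and put $\varrho(\infty,s)=1$. This distance is invariant under real M\"obius maps. We write
\[
\varrho_*=3-2\sqrt2,\qquad\text{so that}\quad4\varrho_*=(1-\varrho_*)^2 .
\]

\begin{theorem}[A separation theorem for a cluster of non-real poles]\label{thm.complex}
Let $\imag s>0$ and $\varrho(s_j,s)\leq\varrho_*$ for $j=1,\ldots,m-1$. Then every quadrature pair separates with offset $\gamma(s)$. If $\mu\neq\nu$, then
\[
F(\theta_k)<\gamma(s)<F(\theta_k-),\qquad k=1,\ldots,m,
\]
and all inequalities in~\eqref{eq.arcs} are strict.
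\end{theorem}

In Euclidean terms, the hypothesis reads
\[
|s_j-z_0|\leq\tfrac13\imag z_0,\qquad z_0=\real s+\tfrac{3}{2\sqrt2}\,\ii\imag s .
\]
The constant comes from the following proposition.

\begin{proposition}\label{prop.walsh}
Let $\ell\geq1$, and let $\sigma_1,\ldots,\sigma_\ell\in\CC$ satisfy $|\sigma_j-1|\leq\varrho_*|\sigma_j+1|$. Then
\[
\int_{-1}^1\prod_{j=1}^\ell(\sigma_j-y)(\overline{\sigma_j}+y)\,\dd y>0 .
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{proof}[Proof of \textbf{Theorem~\ref{thm.complex}}]
For $\tau\in\R$ we define
\begin{equation}\label{eq.R}
R_s(\tau)=\frac1{2\pi\ii}\int_{\overline s}^{s}\frac{Q(z)}{(z-\tau)^{N+2}}\,\dd z .
\end{equation}
The integrand has no residue at $\tau$, because $Q\in\Pi_N$. Hence any path avoiding $\tau$ may be used, and $R_s(\tau)$ is real. The first two steps below hold for arbitrary poles.

\emph{Reduction to the sign of $R_s$.}
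Let
\[
H(\lambda)=\frac1\pi\int_\lambda^\infty\frac{\imag s}{|t-s|^2}\,\dd t=\frac1\pi\arg(\lambda-\overline s)\in(0,1).
\]
By Fubini's theorem, $\gamma(s)=\int H\,\dd(\mu-\nu)$. Let $\Gamma_\xi$ be the polygonal path from $\overline s$ through $\xi\in\R$ to $s$. For real $\lambda$, the argument of $z-\lambda$ changes along $\Gamma_\xi$ by $2\pi(1-H(\lambda))$ if $\lambda<\xi$, and by $-2\pi H(\lambda)$ if $\lambda>\xi$. Its modulus is the same at both ends. With $P=Q$ in Proposition~\ref{prop.major} we therefore have
\[
f_\xi(\lambda)=\frac1{2\pi\ii}\int_{\Gamma_\xi}\frac{Q(\lambda)}{z-\lambda}\,\dd z,\qquad\lambda\neq\xi .
\]
As a function of $\lambda$, the integrand differs from $Q(z)/(z-\lambda)$ by a polynomial of degree less than $N$. Hence
\begin{equation}\label{eq.contour}
f_\xi[x_0,\ldots,x_{N+1}]=\frac1{2\pi\ii}\int_{\Gamma_\xi}\frac{Q(z)}{\prod_i(z-x_i)}\,\dd z .
\end{equation}

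Put $t_i=1/(x_i-\xi)$, so that $z-x_i=(\xi-x_i)(1-t_i(z-\xi))$. The spline measure $M$ of the $t_i$ has no atom at $0$. For $z\in\Gamma_\xi$ the number $z-\xi$ is zero or non-real, so $1-t(z-\xi)\neq0$ for all real $t$. By~\eqref{eq.HG} and Fubini's theorem,
\begin{equation}\label{eq.Raverage}
f_\xi[x_0,\ldots,x_{N+1}]\prod_i(\xi-x_i)=\int t^{-N-2}R_s(\xi+1/t)\,\dd M(t).
\end{equation}
As $N$ is even,~\eqref{eq.sign} holds if $R_s\geq0$ on $\R$, and it is strict if $R_s>0$ on $\R$.

\emph{A formula for $R_s$.}
Let $\tau\in\R$ not be a pole, and let $\psi$ be the real M\"obius map with $\psi(\tau)=\infty$ and $\psi(s)=\ii$. It is given by $-1/(z-\tau)=\alpha+\beta\psi(z)$ with $\alpha\in\R$ and $\beta>0$. For finite $p\neq\tau$ we have
\[
\frac{z-p}{z-\tau}=\beta(p-\tau)\big(\psi(z)-\psi(p)\big),\qquad
\frac1{z-\tau}=-\beta\big(\psi(z)-\psi(\infty)\big),
\]
and $\dd z/(z-\tau)^2=\beta\,\dd\psi$. We write $\psi(s_j)=\ii\sigma_j$ and substitute $\psi(z)=\ii y$ in~\eqref{eq.R}. This gives
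\begin{equation}\label{eq.Rformula}
R_s(\tau)=\frac{\beta^{N+1}Q(\tau)}{2\pi}\int_{-1}^1\prod_{j=1}^{m-1}(\sigma_j-y)(\overline{\sigma_j}+y)\,\dd y,
\qquad\Big|\frac{\sigma_j-1}{\sigma_j+1}\Big|=\varrho(s_j,s).
\end{equation}

\emph{Conclusion.}
Under the hypothesis of the theorem no pole is real. Thus~\eqref{eq.Rformula} and Proposition~\ref{prop.walsh} show that $R_s>0$ on $\R$. The assertion follows from~\eqref{eq.Raverage} and Proposition~\ref{prop.major}.
\end{proof}

\subsection{Necessary and sufficient conditions on the denominator}

The sign conditions used above turn out to be necessary. A similar condition decides whether any offset exists.

\begin{theorem}\label{thm.criteria}
Let $m\geq2$ and the poles $s_1,\ldots,s_{m-1}$ be fixed.
\begin{enumerate}[label=(\roman*)]
\item Let $a<b$. Every quadrature pair with $\Sigma\subset[a,b]$ separates with offset $0$ if and only if $b_j(Q;a,b)\geq0$ for $j=0,\ldots,N$.
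\item Let $\imag s>0$. Every quadrature pair separates with offset $\gamma(s)$ if and only if the function $R_s$ in~\eqref{eq.R} is nonnegative on $\R$.
\item Every quadrature pair separates with some offset, that is, satisfies~\eqref{eq.arcs}, if and only if $b_j(Q;u,v)\geq0$ for all even $j$ and all $u,v\in\R$.
\end{enumerate}
If the condition in (ii) or (iii) fails, then the respective separation property already fails for the Rayleigh pair of a matrix of order $m+1$.
\end{theorem}

For the proof we introduce \emph{test pairs}. Let $d\in\{N,N+1\}$, and let $x_0<\ldots<x_{d+1}$ be real points which are not poles. Put
\begin{equation}\label{eq.test}
\Delta=\sum_{i=0}^{d+1}\frac{Q(x_i)}{\prod_{l\neq i}(x_i-x_l)}\,\delta_{x_i},
\qquad\text{so that}\quad\int\varphi\,\dd\Delta=(Q\varphi)[x_0,\ldots,x_{d+1}].
\end{equation}
This signed measure annihilates $\Pi_d/Q$. Its masses alternate in sign, and the last one is positive. Hence its Jordan decomposition $\Delta=\mu-\nu$ is a quadrature pair. For $d=N$ the nodes are $x_0,x_2,\ldots,x_N$. For $d=N+1$ the nodes are $x_1,x_3,\ldots,x_{N+1}$, and we obtain a Rayleigh pair.

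\begin{proof}[Proof of \textbf{Theorem~\ref{thm.criteria}}]
\emph{Necessity.}
We use test pairs with $d=N$. Let $u<v$ and $0\leq j\leq N$. Let $x_0,\ldots,x_j$ tend to $u$ and the other points to $v$, all within $(u,v)$. By~\eqref{eq.confluent},
\begin{equation}\label{eq.limit}
F(x_j)\longrightarrow(-1)^{j+1}\frac{b_j(Q;u,v)}{(v-u)^{N+1}} .
\end{equation}
For even $j$ the point $x_j$ is a node. For odd $j$ the point $x_{j+1}$ is a node, and $F(x_j)=F(x_{j+1}-)$. So separation with offset $0$ requires $(-1)^{j+1}F(x_j)\geq0$. Taking $(u,v)=(a,b)$ proves necessity in~(i).

For even $j$, separation with any offset requires $F(x_j)\leq F(x_0-)=0$. By~\eqref{eq.limit} this gives $b_j(Q;u,v)\geq0$ for $u<v$. The remaining cases of~(iii) follow from $b_j(Q;u,v)=b_{N-j}(Q;v,u)$ and continuity.

For~(ii), let all points tend to $\tau$ and fix $\xi<\tau$. By~\eqref{eq.test} and~\eqref{eq.contour},
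\[
F(x_0-)-\gamma(s)=f_\xi[x_0,\ldots,x_{N+1}]\longrightarrow R_s(\tau).
\]
Since $x_0$ is a node, $R_s(\tau)\geq0$ is necessary.

\emph{Rayleigh pairs.}
Suppose that a test pair $\Delta$ with $d=N$ violates the separation property in~(ii) or~(iii). Add a point $X<x_0$ and call the resulting measure~\eqref{eq.test} $\Delta_X$. Then $|X|\Delta_X$ is a Rayleigh pair with the same nodes as $\Delta$. Its mass at $x_i$ is $\Delta(\{x_i\})\,|X|/(x_i-X)$, and its mass at $X$ is $O(1/|X|)$ as $X\to-\infty$. So it converges to $\Delta$ in total variation. The quantities $F(\theta_k)$, $F(\theta_k-)$ and $\gamma(s)$ are integrals of bounded functions, and the violation persists for large $|X|$.

\emph{Sufficiency.}
In~(i) this is~\eqref{eq.posse} with $P=Q$, after an affine change of variable. In~(ii) it follows from~\eqref{eq.Raverage} and Proposition~\ref{prop.major}.

For~(iii) we prove~\eqref{eq.arcs}. Fix $l<k$, and let $J$ be $[\theta_l,\theta_k]$ or $(\theta_l,\theta_k)$. Let $Z$ be the list of the $N$ zeros of
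\[
W(\lambda)=(\lambda-\theta_l)(\lambda-\theta_k)\prod_{i\neq l,k}(\lambda-\theta_i)^2 .
\]
Let $f$ have the germ $Q$ at the points of $J$ and the germ $0$ elsewhere, and let $h\in\Pi_{N-1}$ interpolate $f$ at $Z$. Put $G(\lambda)=f[Z,\lambda]$. For points $\lambda\in J$ and $\lambda'\notin J$ which are not nodes,
\[
G(\lambda)-G(\lambda')=(\lambda-\lambda')\,f[Z,\lambda,\lambda'].
\]
An odd number of the $N+2$ points $Z,\lambda,\lambda'$ lie in $J$. Thus~\eqref{eq.average} applies with an even $j$ and $x=\lambda$, and its right-hand side is nonnegative. If $J$ is closed, the product on its left-hand side is a positive multiple of $\lambda-\lambda'$. If $J$ is open, the product has the additional factor $(\lambda-\theta_l)(\lambda-\theta_k)<0$. Hence $G(\lambda)\geq G(\lambda')$ for closed $J$, and $G(\lambda)\leq G(\lambda')$ for open $J$.

In either case there is a constant $C$ which separates the values $G(\lambda)$ from the values $G(\lambda')$. Off the nodes we have $Q\one_J-h-CW=W\,(G-C)$ by~\eqref{eq.newton}, where $W$ is negative in $J$ and positive outside $J$. So $r=(h+CW)/Q\in\Pi_N/Q$ is a majorant of $\one_J$ on $\Sigma$ if $J$ is closed, and a minorant if $J$ is open. It equals $\one_J$ at the nodes. Now~\eqref{eq.exact} gives~\eqref{eq.arcs}.
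\end{proof}

\subsection{Optimality of the regions of poles}

\begin{theorem}\label{thm.optimal}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $E$ be as in Theorem~\ref{thm.real} and let $p\in D_E$. For all sufficiently large $m$ there is a quadrature pair with $\Sigma\subset E$, with one pole at an endpoint of $E$ and $m-2$ poles at $p$, which does not separate with any offset. If $E$ is a bounded interval, it can be chosen as a Rayleigh pair.
\item Let $\imag s>0$, and let $p$ be a point of the closed upper half-plane, or $p=\infty$, with $\varrho(p,s)>\varrho_*$. For all sufficiently large even $m$ there is a Rayleigh pair with all poles at $p$ which does not separate with offset $\gamma(s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) First let $E=[-1,1]$, so that $|p|<1$. Put $\ell=m-2$ and $S(z)=(z-p)(z-\overline p)$, and take $Q(z)=(z+1)^2S(z)^\ell$. We use test pairs with $d=N+1$ and all points in $(-1,1)$. Let $x_0$ tend to $-1$, let $x_1,x_2,x_3$ tend to $u\in(-1,1)$, and let the remaining $2\ell+1$ points tend to $1$. Since $\theta_1=x_1$ and $\theta_2=x_3$,
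\[
\mu([\theta_1,\theta_2])-|c_1|^2-|c_2|^2\longrightarrow\res_{z=u}\frac{g(z)}{(z-u)^3}=\frac{g''(u)}2,
\qquad g(z)=\frac{(z+1)S(z)^\ell}{(z-1)^{2\ell+1}} .
\]
From $S(-1)=|1+p|^2$ and $S'(-1)=-2(1+\real p)$ we obtain
\[
g''(-1)=\frac{|1+p|^{2\ell-2}}{2^{2\ell+1}}\Big(2\ell\,(1-|p|^2)-|1+p|^2\Big).
\]
This is positive for large $\ell$. Then $g''(u)>0$ for $u$ close to $-1$, and~\eqref{eq.arcs} fails for a suitable test pair.

For a general arc we carry out this construction for the pole $\psi(p)$, with all points different from $\psi(\infty)$, and transform back with $\psi^{-1}$. By~\eqref{eq.moebius}, this does not affect the existence of an offset. If $E$ is a bounded interval, we can take $\psi$ affine, which preserves Rayleigh pairs.

(ii) Choose a real M\"obius map $\psi$ with $\psi(s)=\ii$ and $\psi(p)=\ii\sigma$, where
\[
0\leq\sigma=\frac{1-\varrho(p,s)}{1+\varrho(p,s)}<\frac{1-\varrho_*}{1+\varrho_*}=\frac1{\sqrt2}.
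\]
The integral in~\eqref{eq.Rformula} is $\int_{-1}^1(\sigma^2-y^2)^{m-1}\dd y$. Since $1-\sigma^2>\sigma^2$, the neighborhoods of $y=\pm1$ dominate, and the integral is negative for large even $m$. Fix such an $m$.

If $\psi^{-1}(\infty)=\infty$, we compose $\psi$ with a small hyperbolic rotation about $\ii$, and the integral stays negative by continuity. So we may assume that $\tau=\psi^{-1}(\infty)$ is finite. It is not a pole, and $R_s(\tau)<0$ by~\eqref{eq.Rformula}. The assertion follows from Theorem~\ref{thm.criteria}.
\end{proof}

For unrestricted support, some restriction on the relative position of the poles is needed whatever the offset.

\begin{corollary}\label{cor.free}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let at least one pole lie in $\Rh$. Then~\eqref{eq.arcs} holds for all quadrature pairs if and only if all poles coincide.
\item Let $m$ be odd, and let the poles be two points $p,p'$ of the open upper half-plane, each of multiplicity $(m-1)/2$. If $\varrho(p,p')>1/\sqrt2$, then~\eqref{eq.arcs} fails for some Rayleigh pair. If $m=3$ and $\varrho(p,p')\leq1/\sqrt2$, then~\eqref{eq.arcs} holds for all quadrature pairs.
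\end{enumerate}
\end{corollary}

The case $j=2$ of the condition in Theorem~\ref{thm.criteria}\,(iii) says that the binary form of degree $N$ associated with $Q$ is convex. The two algebraic facts about convexity needed here are known, see~\cite[Proposition~4.1]{Re} for~(i) and~\cite{LS,Zh} for the threshold in~(ii). We include the short computations.

\begin{proof}
(i) If all poles coincide, Theorem~\ref{thm.real} applies. Conversely,~\eqref{eq.bern} gives
\[
b_2(Q;u,u+h)=\tbinom N2Q(u)+(N-1)Q'(u)\,h+\tfrac12Q''(u)\,h^2 .
\]
If this is nonnegative for all $u$ and $h$, then $(N-1)Q'^2\leq NQQ''$ on $\R$. Suppose that the poles do not all coincide. Then $Q$ has a real zero of order $d$, or has degree $d$, with $0<d<N$. Comparing leading terms at this zero, or at infinity, gives $(N-1)d^2\leq Nd(d-1)$. This means $d\geq N$, a contradiction.

(ii) Let $\varrho=\varrho(p,p')$. A real M\"obius map $\psi$ takes $p,p'$ to $\pm\varrho+\ii\sqrt{1-\varrho^2}$. These points and their conjugates are the zeros of $1+(2-4\varrho^2)z^2+z^4$. For $\varrho>1/\sqrt2$, every positive integer power of this polynomial has a negative coefficient of $z^2$. This sign persists under small perturbations of $\psi$, so we may assume that $u=\psi^{-1}(0)$ and $v=\psi^{-1}(\infty)$ are finite. The variable $z$ in~\eqref{eq.bern} is then a real multiple of $\psi$. Hence $b_2(Q;u,v)<0$, and Theorem~\ref{thm.criteria} applies.

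Now let $m=3$ and $\varrho\leq1/\sqrt2$. We have $b_0=Q(u)>0$ and $b_4=Q(v)>0$. For $u\neq v$, let $r\ee^{\ii\varphi}$ and $r'\ee^{\ii\varphi'}$ be the zeros of the polynomial~\eqref{eq.bern} in the upper half-plane. Their pseudo-hyperbolic distance is $\varrho$. With $C=\cos\varphi\cos\varphi'$ and $S=\sin\varphi\sin\varphi'$, the inequality $\varrho^2\leq\frac12$ reads $r^2+r'^2\leq2rr'(C+3S)$. Thus $C+3S\geq1$. Since $S-C\leq1$, we get $C\geq-\frac12$. Finally, $b_2$ is a positive multiple of $r^2+r'^2+4rr'C\geq(r-r')^2$, and Theorem~\ref{thm.criteria} applies again.
\end{proof}

\begin{remark}\label{rmk.open}
Consider a set of points in the open upper half-plane, and require~\eqref{eq.arcs} for all $m$ and all quadrature pairs with poles in this set. By Theorem~\ref{thm.complex} it is sufficient that the set lies in a pseudo-hyperbolic disc of radius $3-2\sqrt2$. By Corollary~\ref{cor.free} it is necessary that its pseudo-hyperbolic diameter is at most $1/\sqrt2$. We do not know whether the latter condition is sufficient. We also do not claim that the numbers $\kappa_k$ in Theorem~\ref{thm.real} are the smallest possible when they are positive.
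\end{remark}

\section{Numerical illustrations}\label{sec.examples}

We take $m=3$ and the test pairs~\eqref{eq.test} on the points $-3,-2,\ldots,3$. Their masses are proportional to $(-1)^i\binom6iQ(i-3)$. They are Rayleigh pairs for $A=\operatorname{diag}(-3,-1,1,3)$ with rational Ritz values $-2,0,2$. The entries below are exact, after scaling each pair to integers.

\begin{center}\small
\begin{tabular}{c|c|c|c|c}
poles & masses of $\mu$ & $|c_k|^2$ & $F(\theta_k)$ & $F(\theta_k-)$\\\hline
$4,\ 3\ii$ & $147,625,225,3$ & $468,480,52$ & $-321,-176,-3$ & $147,304,49$\\
$\ii,\ 2\ii$ & $13,15,15,13$ & $24,8,24$ & $-11,-4,-13$ & $13,4,11$\\
$\pm2+\ii/2$ & $101,555,555,101$ & $78,1156,78$ & $23,-578,-101$ & $101,578,-23$
\end{tabular}
\end{center}

In the first row, no pole lies in the open disc with diameter $[-3,3]$. The pair separates with offset $0$, in accordance with Theorem~\ref{thm.real}.

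In the second row both poles lie in that disc, but they have distance $\varrho_*$ from $s=\sqrt2\,\ii$. Theorem~\ref{thm.complex} applies, and $\gamma(s)=0$ by symmetry.

In the third row the poles have distance $4/\sqrt{17}>1/\sqrt2$. Here $F(\theta_1)>F(\theta_3-)$, so no offset exists. Indeed, $\mu((\theta_1,\theta_3))=1110$ is smaller than $|c_2|^2=1156$.

\appendix
\section{Auxiliary results for the CMS Theorem}\label{app}

\begin{proof}[Proof of \textbf{Proposition~\ref{prop.major}}]
Fix $k$, and let $x_0,\ldots,x_N$ be the zeros of
\[
W(\lambda)=(\lambda-\theta_k)\prod_{j\neq k}(\lambda-\theta_j)^2 .
\]
Let $h_+\in\Pi_N$ interpolate $f_\xi$ at these points for $\theta_k<\xi<\theta_{k+1}$, and let $h_-\in\Pi_N$ do so for $\theta_{k-1}<\xi<\theta_k$. Within these ranges the polynomials do not depend on $\xi$. Put $r_{\pm,k}=h_\pm/Q$ and
\[
f_+=P\one_{(-\infty,\theta_k]}-QH,\qquad f_-=P\one_{(-\infty,\theta_k)}-QH .
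\]
Then $h_\pm=f_\pm$ at the nodes.

Let $\lambda\in\Sigma$ not be a node. Choose $\xi$ in the respective range with $|\xi-\theta_k|<|\lambda-\theta_k|$. Then $f_\xi(\lambda)=f_\pm(\lambda)$, and~\eqref{eq.newton} gives
\[
f_\pm(\lambda)-h_\pm(\lambda)=\frac{W(\lambda)}{W(\xi)(\xi-\lambda)}\,
\Big(f_\xi[x_0,\ldots,x_N,\lambda]\,W(\xi)(\xi-\lambda)\Big).
\]
The bracket is the left-hand side of~\eqref{eq.sign}. Moreover, $W(\lambda)/(\xi-\lambda)<0$, and $W(\xi)$ has the sign of $\xi-\theta_k$. Hence $f_+\leq h_+$ and $f_-\geq h_-$ on $\Sigma$. Since $Q>0$ on $\Sigma$, the functions $r_{\pm,k}$ have the stated properties. By~\eqref{eq.exact},
\[
\int\frac{f_\pm}{Q}\,\dd(\mu-\nu)=\int\frac{f_\pm-h_\pm}{Q}\,\dd\mu,
\]
which proves~\eqref{eq.major}. If $\mu\neq\nu$, then $\mu$ has positive mass off the nodes. Under the additional hypothesis the last integrand does not vanish there, so the inequality is strict.
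\end{proof}

\begin{proof}[Proof of \textbf{Proposition~\ref{prop.bern}}]
For $u\neq v$, definition~\eqref{eq.bern} is equivalent to
\[
(v-u)^NP(z)=\sum_{i=0}^Nb_i(P;u,v)(z-u)^i(v-z)^{N-i}.
\]
Consider the residue of $(z-u)^{i-j-1}(v-z)^{j-i-1}$ at $u$. For $i=j$ it equals $1/(v-u)$. For $i>j$ there is no pole at $u$. For $i<j$ the only pole is $u$ and the function is $O(z^{-2})$ at infinity, so the residue vanishes. Therefore
\begin{equation}\label{eq.res}
\res_{z=u}\frac{P(z)}{(z-u)^{j+1}(v-z)^{N+1-j}}=\frac{b_j(P;u,v)}{(v-u)^{N+1}} .
\end{equation}
Since $N$ is even, this proves~(i).

For~(ii), note that $1-t_i(z-x)=(z-x_i)/(x-x_i)$ is positive for $z\in I$ and $i>j$. Hence $1-t(z-x)>0$ for $z\in I$ and all $t$ in the convex hull of the $t_i$. By compactness there is a contour $\mathcal C$ around $I$ such that none of these linear functions vanishes on or inside $\mathcal C$. Both identities in~\eqref{eq.HG} now give
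\begin{align*}
f[x_0,\ldots,x_{N+1}]\prod_{i>j}(x-x_i)
&=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{P(z)\,\dd z}{\prod_{i\leq j}(z-x_i)\prod_{i>j}(1-t_i(z-x))}\\
&=\iint\res_{z=u}\frac{P(z)}{(z-u)^{j+1}(1-t(z-x))^{N+1-j}}\,\dd M(u)\,\dd M'(t).
\end{align*}
The measure $M'$ has no atoms or is a point mass at some $t_i\neq0$. So we may assume $t\neq0$. Then $1-t(z-x)=t(v-z)$ with $v=x+1/t$, and~\eqref{eq.average} follows from~\eqref{eq.res}. If all $t_i$ are positive, then $v$ lies between the smallest and the largest of the points $x+1/t_i=x_i$.
\end{proof}

For the last proof we recall the coincidence theorem of Grace, Walsh and Szeg\H o~\cite[Section~3.4]{RS}. \emph{Let $\Phi$ be a symmetric polynomial in $\ell$ variables, of degree at most one in each, and let $K\subset\CC$ be a closed disc. For all $z_1,\ldots,z_\ell\in K$ there is $z\in K$ with $\Phi(z_1,\ldots,z_\ell)=\Phi(z,\ldots,z)$.}

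\begin{proof}[Proof of \textbf{Proposition~\ref{prop.walsh}}]
The numbers $\sigma_j$ lie in
\[
K=\Big\{\frac{1+\zeta}{1-\zeta}:|\zeta|\leq\varrho_*\Big\},
\]
which is the closed disc with diameter $[1/\sqrt2,\sqrt2]$. The substitution $y\mapsto-y$ shows that the integral is real. It is continuous on the connected set $K^\ell$, and positive for $\sigma_1=\ldots=\sigma_\ell=1$. So it suffices to show that it never vanishes.

We treat the $\sigma_j\in K$ and the $\overline{\sigma_j}\in K$ as two independent groups of variables, and apply the coincidence theorem to each group in turn. The integral then equals
\[
J=\int_{-1}^1(\sigma-y)^\ell(\widetilde\sigma+y)^\ell\,\dd y
\]
for some $\sigma,\widetilde\sigma\in K$, which need not be conjugate. We show that $J\neq0$.

Put $h=(\sigma+\widetilde\sigma)/2\neq0$ and substitute $y=(\sigma-\widetilde\sigma)/2+hv$. Then $\sigma-y=h(1-v)$ and $\widetilde\sigma+y=h(1+v)$, and $v$ runs from $-v_2$ to $v_1$, where
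\[
v_1=\frac{2-\sigma+\widetilde\sigma}{\sigma+\widetilde\sigma},\qquad
v_2=\frac{2+\sigma-\widetilde\sigma}{\sigma+\widetilde\sigma}.
\]
The new integrand is an even polynomial, so
\begin{equation}\label{eq.J}
J=h^{2\ell+1}(2L-E_1-E_2),\qquad
L=\int_0^1(1-v^2)^\ell\dd v,\quad E_i=\int_{v_i}^1(1-v^2)^\ell\dd v .
\end{equation}
It is enough to prove $|E_1|<L$, since exchanging $\sigma$ and $\widetilde\sigma$ then gives $|E_2|<L$.

Write $\sigma=(1+\zeta)/(1-\zeta)$ and $\widetilde\sigma=(1+\widetilde\zeta)/(1-\widetilde\zeta)$ with $|\zeta|,|\widetilde\zeta|\leq\varrho_*$. Then
\[
w:=1-v_1^2=\frac{4(\sigma-1)(\widetilde\sigma+1)}{(\sigma+\widetilde\sigma)^2}
=\frac{4\zeta(1-\zeta)(1-\widetilde\zeta)}{(1-\zeta\widetilde\zeta)^2},
\]
and hence
\[
|w|\leq\frac{4\varrho_*(1+\varrho_*)^2}{(1-\varrho_*^2)^2}=\frac{4\varrho_*}{(1-\varrho_*)^2}=1 .
\]
Equality requires $\zeta=\widetilde\zeta=-\varrho_*$, and then $w=-1$. Thus $\real w<1$ in all cases, so $\real v_1^2>0$ and $\real v_1\neq0$. The function $v_1$ is continuous on the connected set $K\times K$ and equals $1$ at $\sigma=\widetilde\sigma=1$. Therefore $v_1$ is the principal square root $\sqrt{1-w}$.

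We compute $E_1$ along the path $v=\sqrt{1-wt}$, $0\leq t\leq1$. Since $|w|\leq1$ and $|1-wt|\geq1-t\real w>1-t$ for $0<t<1$, we obtain
\[
|E_1|=\bigg|\int_0^1\frac{w^{\ell+1}t^\ell}{2\sqrt{1-wt}}\,\dd t\bigg|
<\int_0^1\frac{t^\ell}{2\sqrt{1-t}}\,\dd t=L .
\]
By~\eqref{eq.J}, $J\neq0$.
\end{proof}

\end{document}
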